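\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\usepackage[all]{xy}

\def\Br{\operatorname{Br}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Branch point matchings and local stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Every inclusion of data sets admits a one to one matching of the persistent branch points of the two degree Rips hierarchies, in every homological degree. The matching respects position in the hierarchy, and its error at a branch point is bounded by the sampling error within that one cluster. A bound on Hausdorff distance is not required; when there is one, the resulting constants are optimal.
\end{abstract}

\section*{Introduction}

This paper strengthens Jardine's stability theorem for branch points \cite{branch}, from a controlled homotopy equivalence to a matching with local error bounds.
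\medskip

A data set is a finite subset $X$ of a metric space $Z$. We fix a density parameter $k \geq 0$, and assume that all data sets have more than $k$ points. For $x \in X$, let $\rho_{X}(x)$ be the least radius of a closed ball about $x$ which contains $k+1$ points of $X$. The degree Rips complex $L_{s,k}(X)$ has as vertices the points $x$ with $\rho_{X}(x) \leq s$, and as simplices the non-empty sets of vertices of diameter at most $s$. Its components are called clusters.

The hierarchy $\Gamma_{k}(X)$ consists of the pairs $p = (s,C)$, where $C$ is a cluster of $L_{s,k}(X)$, with $(s,C) \leq (t,C')$ if $s \leq t$ and $C \subset C'$. We call $h(p) = s$ the {\it height} of $p$. The branch point poset $\Br_{k}(X) \subset \Gamma_{k}(X)$ consists of the {\it leaves}, where a new cluster appears, and the {\it merges}, where several clusters come together.

Write $X^{k+1}_{dis} \subset Z^{k+1}$ for the set of $(k+1)$-tuples of distinct points of $X$, and give $Z^{k+1}$ the maximum metric. Theorem 2 of \cite{branch} says that an inclusion $i: X \subset Y$ with $d_{H}(X^{k+1}_{dis},Y^{k+1}_{dis}) < r$ determines a homotopy commutative diagram of posets
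\begin{equation}\label{eq old}
  \xymatrix{
    \Br_{k}(X) \ar[r]^{\sigma_{\ast}} \ar[d]_{i_{\ast}} & \Br_{k}(X) \ar[d]^{i_{\ast}} \\
    \Br_{k}(Y) \ar[r]_{\sigma_{\ast}} \ar[ur]^{\theta_{\ast}} & \Br_{k}(Y)
  }
\end{equation}
where $\sigma_{\ast}$ raises heights by at most $2r$. The homotopies are the relations $\theta_{\ast}i_{\ast} \leq \sigma_{\ast}$ and $i_{\ast}\theta_{\ast} \leq \sigma_{\ast}$.

These relations bound the composites from above only. The maps $i_{\ast}$ and $\theta_{\ast}$ can identify merges of long lived clusters, or miss them altogether. The hypothesis is also global, so that one badly sampled region spoils the estimate everywhere. We remove all three restrictions.
\medskip

Suppose that $i: X \subset Y$ is any inclusion of data sets. Choose a nearest point $\theta(y) \in X$ for each $y \in Y$. The {\it defect} of a point $p=(s,C)$ of $\Gamma_{k}(Y)$ is the number
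\begin{equation}\label{eq defect}
  \epsilon(p) = \max_{y \in C}\ \max \{\, 2d(y,\theta(y)),\ \rho_{X}(\theta(y)) - \rho_{Y}(y) \,\}.
\end{equation}
It measures how well $X$ samples the cluster $C$. Let $\sigma(p)$ be the point above $p$ of height $s+\epsilon(p)$, and let $\theta(p) \in \Gamma_{k}(X)$ be the point of that height whose cluster contains $\theta(C)$ (see Lemma \ref{lem interleave}).

Take homology with coefficients in a field. The bars of the barcode of $H_{q}(L_{\ast,k}(X))$ lift to pairs $a<b$ of points of $\Gamma_{k}(X)$, where $b=\infty$ is allowed (Section \ref{sec bars}). The points $a$ are {\it births}, and the points $b \ne \infty$ are {\it deaths}. Together, and counted once for each bar, they are the {\it branch points of degree $q$}. Degree $0$ gives $\Br_{k}(X)$: the births are the leaves, and a merge of $m$ clusters is a death of multiplicity $m-1$.

The {\it persistence} of a bar $(a,b)$, and of its two ends, is $h(b)-h(a)$. A bar is {\it short} if it is finite and its persistence is at most the defect at its death. This defect is $\epsilon(b)$ for a bar of $Y$, and $\epsilon(i(b))$ for a bar of $X$. All other bars are {\it long}. A {\it matching} of two sets is a bijection from a subset of the first to a subset of the second.

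\begin{theorem}\label{th main}
Suppose that $X \subset Y$ are data sets and that $q \geq 0$. There is a matching $\mu$ of the branch points of degree $q$ for $X$ with those for $Y$, taking births to births and deaths to deaths, with the following properties:
\begin{itemize}
\item[1)] Every unmatched branch point is an end of a short bar.
\item[2)] If $\mu(p)=p'$, then $h(p') \leq h(p)$ and $i(p) \leq \sigma(p')$.
\item[3)] If $(a,b)$ and $(a',b')$ are bars with $\mu(b)=b'$, then
\begin{equation*}
  b' \leq i(b), \qquad b \leq \theta(b'), \qquad 0 \leq h(a)-h(a') \leq \epsilon(b').
\end{equation*}
\end{itemize}
\end{theorem}

Statement 2) implies that $0 \leq h(p)-h(p') \leq \epsilon(p')$, and that $i(p)$ and $p'$ have a common upper bound within $\epsilon(p')$ of each. The hypothesis of \cite{branch} forces $\epsilon \leq 2r$, and so we have the following special case.

\begin{corollary}\label{cor uniform}
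Suppose also that $d_{H}(X^{k+1}_{dis},Y^{k+1}_{dis}) \leq r$. Then all branch points for $X$ or $Y$ of persistence greater than $2r$ are matched. If $\mu(s,C)=(t,C')$, then $t \leq s \leq t+2r$, and $C$ and $C'$ lie in one cluster of $L_{t+2r,k}(Y)$. The persistences of matched deaths differ by at most $2r$.
\end{corollary}

The constant $2$ is optimal for the threshold, for the heights and for the persistences, already in degree $0$. The matching of merges preserves order and least upper bounds up to $\sigma$, and in general it cannot preserve order exactly (Section \ref{sec examples}). There are also versions for data sets which are not nested (Corollary \ref{cor nonnested}) and for variable density (Corollary \ref{cor density}).
\medskip

Diagram (\ref{eq old}) has been extended to layer points by Jardine \cite{layers} and Adamyk \cite{Adamyk}, who obtain retractions when the critical heights are well separated. The problem of estimating the heights of the values of $i_{\ast}$, $\theta_{\ast}$ and $\theta_{\ast}i_{\ast}$ without such an assumption is raised in \cite{layers}. Theorem \ref{th main} gives these estimates at all merges of persistence greater than $2r$. Blumberg and Lesnick \cite{BlumLes} and Rolle and Scoccola \cite{RS} construct interleavings for degree Rips systems under measure theoretic hypotheses, and \cite{RS} gives a bijection of flat clusters when the persistence diagram has a gap.

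If positions in the hierarchy are forgotten, then Corollary \ref{cor uniform} follows from the algebraic stability theorem for barcodes \cite{CCGGO}, in the form due to Bauer and Lesnick \cite{BauLes}. Their induced matching can pair points which are arbitrarily far apart in the hierarchy. Harker et al.\ \cite{HKLM} allow the error to vary with the height. In Theorem \ref{th main} it also varies among clusters of the same height, so that the theorem gives more even for ordinary barcodes.

In degree $0$, the closest results describe interleavings of merge trees by common labellings \cite{GMOTWW} or by couplings of vertices \cite{Peg}. A coupling preserves order, and must therefore sometimes omit merges of arbitrarily large persistence. Locally optimal interleavings of merge trees are studied in \cite{BOSV}. In higher degrees, the homology of clusters forms the decorated merge tree of Curry et al.\ \cite{DMT}. Their stability theorem compares the barcodes along individual upward paths, whereas Theorem \ref{th main} is a single matching for the whole tree.

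The modules on trees which occur here need not be direct sums of interval modules, and no decomposition is used. Two ideas are borrowed. The matching of deaths adapts the factorization through the image of \cite{BauLes}, and the use of rank estimates to verify Hall's condition comes from Bjerkevik \cite{Bje}.

\section{Branch points and bars}\label{sec bars}

A functor $s \mapsto T_{s}$ from $\mathbb{R}$ to finite sets defines a poset $T$ of pairs $(s,c)$ with $c \in T_{s}$, where $(s,c) \leq (t,c')$ if $s \leq t$ and $c$ maps to $c'$. We call $T$ a {\it tree}, and write $h(s,c)=s$. The following fact is used constantly: {\it the points above a given point form a chain, on which $h$ is injective}.

A {\it module} on $T$ is a functor $M$ from $T$ to finite dimensional vector spaces. We always assume that $T_{s}$ is empty for small $s$, and that there is a finite set of {\it critical values} such that the maps $T_{s} \to T_{t}$ and $M(s,c) \to M(t,c')$ are bijective whenever $(s,t]$ contains no critical value. This set can be enlarged at will.

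An element $u \in M(a)$ and its images in the spaces $M(p)$, $p \geq a$, are given the same name. Finitely many elements generate a submodule, which satisfies our assumptions once their heights are made critical.

For $p \in T$ and sufficiently small $\delta > 0$, set
\begin{equation*}
  M(p^{-}) = \bigoplus_{c<p,\ h(c)=h(p)-\delta} M(c).
\end{equation*}
Write $D_{p}(M)$ for the kernel and $B_{p}(M)$ for the cokernel of $M(p^{-}) \to M(p)$. A submodule $M' \subset M$ satisfies
\begin{equation}\label{eq sub}
  D_{p}(M') = D_{p}(M) \cap M'(p^{-}).
\end{equation}

A {\it generating sequence} for $M$ is a list of generators $u_{j} \in M(a_{j})$, $1 \leq j \leq n$, with $h(a_{1}) \leq \dots \leq h(a_{n})$. One can, for example, list bases at all points of critical height. Let $b_{j}$ be the least point $p \geq a_{j}$ such that
\begin{equation}\label{eq end}
  u_{j} \in \langle u_{m} : m<j,\ a_{m} \leq p \rangle \subset M(p),
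\end{equation}
and set $b_{j}=\infty$ if there is no such point. Condition (\ref{eq end}) persists as $p$ increases and changes only at critical heights, so this definition makes sense.

Say that $u_{j}$ is {\it redundant} if $b_{j}=a_{j}$. The pairs $(a_{j},b_{j})$ for the other terms are the {\it bars} of the sequence. Deleting the redundant terms does not change the bars, and leaves a generating sequence which we call {\it minimal}.

Write $M^{t}$ for the submodule generated by all $M(p)$ with $h(p) \leq t$. It is generated by the initial segment of those $u_{j}$ with $h(a_{j}) \leq t$.

\begin{lemma}\label{lem bars}
Suppose given a generating sequence for $M$ and a point $p \in T$.
\begin{itemize}
\item[1)] The $u_{j}$ with $a_{j} \leq p < b_{j}$ form a basis of $M(p)$.
\item[2)] There are $\dim B_{p}(M)$ bars with $a_{j}=p$, and $\dim D_{p}(M)$ bars with $b_{j}=p$.
\item[3)] There are $\dim D_{p}(M^{t})$ bars with $b_{j}=p$ and $h(a_{j}) \leq t$.
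\end{itemize}
\end{lemma}

\begin{proof}
The $u_{j}$ with $a_{j} \leq p$ span $M(p)$. For these terms $b_{j}$ is comparable with $p$, and $p<b_{j}$ precisely when $u_{j}$ is independent of its predecessors in this spanning list. This proves 1).

The terms with $a_{j}<p$ span the image of $M(p^{-})$, and they precede those with $a_{j}=p$. The image therefore has a basis given by the terms with $a_{j}<p<b_{j}$. By 1), the terms with $a_{j}<p \leq b_{j}$ form a basis of $M(p^{-})$. Counting dimensions gives 2). Statement 3) is statement 2) for $M^{t}$.
\end{proof}

Thus the births, and the deaths together with their persistences, do not depend on the generating sequence. The assignment of births to bars can involve a choice if several births have the same height. Our results hold for all such choices.
\medskip

\noindent
{\bf Remarks}:\ 1)\ Set $\overline{M}_{s} = \bigoplus_{h(p)=s} M(p)$. Lemma \ref{lem bars}, applied to $M^{t}$, shows that the rank of $\overline{M}_{t} \to \overline{M}_{s}$ is the number of bars with $h(a_{j}) \leq t \leq s < h(b_{j})$. The intervals $[h(a_{j}),h(b_{j}))$ therefore form the usual barcode of $\overline{M}$.
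\medskip

\noindent
2)\ The bars of degree $q$ for a data set $X$ are, by definition, those of the module $M(s,C)=H_{q}(C)$ on $\Gamma_{k}(X)$. Here $\overline{M}_{s} = H_{q}(L_{s,k}(X))$. If $q=0$ and there are $m$ clusters just below $p$, then $M(p^{-}) \to M(p)$ is the sum map $\mathbb{F}^{m} \to \mathbb{F}$, where $\mathbb{F}$ is the coefficient field. There is one birth at $p$ if $m=0$, and there are $m-1$ deaths at $p$ otherwise. This is the identification with $\Br_{k}(X)$ of the Introduction.

\section{Interleavings and matchings}

Suppose that $M$ and $N$ are modules on trees $S$ and $T$ respectively, and that $\epsilon: T \to [0,\infty)$ is order preserving. An {\it $\epsilon$-interleaving} consists of poset maps $i: S \to T$ and $\theta: T \to S$, together with natural maps
\begin{equation*}
  f: M(p) \to N(i(p)), \qquad g: N(p') \to M(\theta(p')),
\end{equation*}
such that
\begin{itemize}
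\item[1)] $h(i(p))=h(p)$ and $h(\theta(p'))=h(p')+\epsilon(p')$, and
\item[2)] there are relations $p \leq \theta i(p)$ and $p' \leq i\theta(p')$, which induce the composites $gf$ and $fg$.
\end{itemize}
Set $\sigma = i\theta$, and define short and long bars as in the Introduction.

\begin{theorem}\label{th modules}
Suppose given an $\epsilon$-interleaving of $M$ and $N$, and minimal generating sequences for both. Then there is a matching of births with births and of deaths with deaths which satisfies statements 1)--3) of Theorem \ref{th main}.
\end{theorem}

The proof occupies this section. Write $u_{j}$ and $(a_{j},b_{j})$ for the generators and bars of $M$, and $u'_{l}$ and $(a'_{l},b'_{l})$ for those of $N$. We refer to bars by their indices.

Let $I \subset N$ be the submodule with generating sequence $f(u_{j}) \in N(i(a_{j}))$. Expand $g(u'_{m})$ in terms of the $u_{j}$ and apply $f$. This shows that
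\begin{equation}\label{eq span}
  u'_{m} \in \langle f(u_{j}) : i(a_{j}) \leq \sigma(a'_{m}) \rangle = I(\sigma(a'_{m})).
\end{equation}

If $l$ is a finite long bar of $N$, then
\begin{equation}\label{eq long}
  a'_{m} \leq b'_{l} \text{ and } h(a'_{m}) \leq h(a'_{l}) \quad \text{imply} \quad \sigma(a'_{m}) < b'_{l}.
\end{equation}
In effect, $\sigma(a'_{m})$ and $b'_{l}$ both lie above $a'_{m}$, and
\begin{equation*}
  h(\sigma(a'_{m})) = h(a'_{m})+\epsilon(a'_{m}) \leq h(a'_{l})+\epsilon(b'_{l}) < h(b'_{l}).
\end{equation*}

Let $c_{j} \geq i(a_{j})$ be the point which (\ref{eq end}) assigns to the generator $f(u_{j})$ of $I$. We agree that $i$ and $\theta$ fix $\infty$.

\begin{lemma}\label{lem image}
There are relations $c_{j} \leq i(b_{j})$ and $b_{j} \leq \theta(c_{j})$. If $f(u_{j})$ is redundant, then the bar $j$ of $M$ is short.
\end{lemma}

\begin{proof}
Applying $f$ to the dependence (\ref{eq end}) at $b_{j}$ gives the first relation. If $c_{j}$ is finite, then $f(u_{j})$ is a combination in $N(c_{j})$ of elements $f(u_{m})$ with $m<j$ and $i(a_{m}) \leq c_{j}$. Applying $g$ expresses $u_{j}$ in $M(\theta(c_{j}))$ as a combination of these $u_{m}$, and $a_{m} \leq \theta i(a_{m}) \leq \theta(c_{j})$. This gives the second relation.

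If $c_{j}=i(a_{j})$, then $h(b_{j})-h(a_{j}) \leq \epsilon(i(a_{j})) \leq \epsilon(i(b_{j}))$.
\end{proof}

\begin{lemma}\label{lem deaths}
There is a matching of the deaths of $M$ with the deaths of $N$ which satisfies statements 1)--3) of Theorem \ref{th main}.
\end{lemma}

\begin{proof}
Fix $c \in T$. Let $j_{1}<j_{2}<\dots$ be the indices with $i(a_{j})<c_{j}=c$, and let $l_{1}<l_{2}<\dots$ be the indices with $b'_{l}=c$. Lemma \ref{lem bars} gives
\begin{equation*}
  \dim D_{c}(I^{t}) = \#\{\nu : h(a_{j_{\nu}}) \leq t\}, \qquad
  \dim D_{c}(N^{t}) = \#\{\nu : h(a'_{l_{\nu}}) \leq t\}.
\end{equation*}
We have $I^{t} \subset N^{t}$, so that $D_{c}(I^{t}) \subset D_{c}(N^{t})$ for all $t$. Thus $l_{\nu}$ exists whenever $j_{\nu}$ does, and $h(a'_{l_{\nu}}) \leq h(a_{j_{\nu}})$.

Match the death of the bar $j_{\nu}$ with that of the bar $l_{\nu}$, for all $\nu$ and $c$. By Lemma \ref{lem image}, the bars $j_{\nu}$ are finite, every unmatched finite bar of $M$ is short, and matched deaths $b$, $b'$ satisfy $b' \leq i(b)$ and $b \leq \theta(b')$. These two relations imply statement 2).

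Now take any $l_{\nu}$, and set $t=h(a'_{l_{\nu}})$.
\medskip

\noindent
1)\ Suppose that the bar $l_{\nu}$ is long. The space $N^{t}(c^{-})$ is spanned by the $u'_{m}$ with $a'_{m}<c$ and $h(a'_{m}) \leq t$. For each of these, $\sigma(a'_{m})<c$ by (\ref{eq long}), and $h(\sigma(a'_{m})) \leq t+\epsilon(c)$. It follows from (\ref{eq span}) that
\begin{equation*}
  N^{t}(c^{-}) \subset I^{t+\epsilon(c)}(c^{-}).
\end{equation*}
Then (\ref{eq sub}) gives $\dim D_{c}(I^{t+\epsilon(c)}) \geq \dim D_{c}(N^{t}) \geq \nu$. Hence $j_{\nu}$ exists, so that $l_{\nu}$ is matched, and $h(a_{j_{\nu}}) \leq t+\epsilon(c)$.
\medskip

\noindent
2)\ If the bar $l_{\nu}$ is short and matched, then $h(a_{j_{\nu}}) < h(c) \leq t+\epsilon(c)$.
\end{proof}

We turn to the births. Say that a bar $j$ of $M$ and a bar $l$ of $N$ are {\it adjacent} if
\begin{equation*}
  h(a'_{l}) \leq h(a_{j}) \quad \text{and} \quad i(a_{j}) \leq \sigma(a'_{l}).
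\end{equation*}
Choose expansions $f(u_{j}) = \sum_{l} F_{lj}u'_{l}$ in $N(i(a_{j}))$, where $F_{lj}=0$ unless $a'_{l} \leq i(a_{j})$.

\begin{lemma}\label{lem Hall M}
If $A$ is a set of long bars of $M$, then at least $\vert A \vert$ bars of $N$ are adjacent to members of $A$.
\end{lemma}

\begin{proof}
Set $G_{lj}=F_{lj}$ if $j$ and $l$ are adjacent, and $G_{lj}=0$ otherwise. If $G_{lj} \ne F_{lj}$, then $i(a_{j})$ and $\sigma(a'_{l})$ both lie above $a'_{l}$, and the failure of adjacency means that $\sigma(a'_{l})<i(a_{j})$.

It suffices to show that the columns of $G$ indexed by $A$ are independent. Suppose that
\begin{equation}\label{eq columns}
  \sum_{m \in A'} \lambda_{m}G_{lm}=0 \quad \text{for all $l$},
\end{equation}
where $A' \subset A$ is non-empty and all $\lambda_{m} \ne 0$. Let $j$ be the largest index in $A'$, set $p=i(a_{j})$, and let $A''$ consist of those $m \in A'$ with $i(a_{m}) \leq p$.

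If row $l$ of $G$ has a non-zero entry in a column of $A''$, then $a'_{l} \leq p$. In that case, for every $m \in A'$ with $G_{lm} \ne 0$, the point $i(a_{m})$ is comparable with $p$ and is no higher than $p$, so that $m \in A''$. Thus (\ref{eq columns}) also holds with $A''$ in place of $A'$.

It follows that the element $\sum_{m \in A''} \lambda_{m}f(u_{m})$ of $N(p)$ is a combination of generators $u'_{l}$ with $\sigma(a'_{l})<p$. By (\ref{eq span}), it is a combination of elements $f(u_{n})$ with $i(a_{n})<p$, and these have $n<j$. Then $f(u_{j})$ is redundant, and the bar $j$ is short by Lemma \ref{lem image}. This is a contradiction.
\end{proof}

The corresponding statement for $N$ needs a different argument, because $\theta$ can reverse the order of the heights of points on different branches.

\begin{lemma}\label{lem Hall N}
If $A$ is a set of long bars of $N$, then at least $\vert A \vert$ bars of $M$ are adjacent to members of $A$.
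\end{lemma}

\begin{proof}
Let $V$ be a vector space with one basis element $v_{l}$ for each bar of $N$. Let $V(p)$ be the span of the $v_{l}$ with $a'_{l} \leq p$, and let $R(p)$ be the kernel of the surjection $V(p) \to N(p)$ defined by $v_{l} \mapsto u'_{l}$. Both subspaces increase with $p$.

For a finite bar $l$, the dependence (\ref{eq end}) gives an element $z_{l} \in R(b'_{l})$ with
\begin{equation*}
  z_{l}-v_{l} \in \langle v_{m} : m<l,\ a'_{m} \leq b'_{l} \rangle.
\end{equation*}
Set $z_{l}=v_{l}$ for an infinite bar. The $z_{l}$ form a basis of $V$. Those with $b'_{l} \leq p$ lie in $R(p)$, and their number is $\dim R(p)$ by Lemma \ref{lem bars}, so they form a basis of $R(p)$.

Set $w_{j} = \sum_{l}F_{lj}v_{l} \in V(i(a_{j}))$. Then (\ref{eq span}) says that
\begin{equation}\label{eq lift}
  v_{m} \in \langle w_{j} : i(a_{j}) \leq \sigma(a'_{m}) \rangle + \langle z_{l} : b'_{l} \leq \sigma(a'_{m}) \rangle.
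\end{equation}

Let $J$ be the set of bars adjacent to members of $A$, and set
\begin{equation*}
  W = \langle w_{j} : j \in J \rangle + \langle z_{l} : l \notin A \rangle.
\end{equation*}
We show that $v_{m} \in W$ by induction on $m$. Then $W=V$, and so $\vert J \vert \geq \vert A \vert$.

Suppose that $v_{n} \in W$ for $n<m$. If $m \notin A$, then $z_{m} \in W$, and hence $v_{m} \in W$. Suppose that $m \in A$, and set $p = \sigma(a'_{m})$. By (\ref{eq lift}), it suffices to prove two claims.
\medskip

\noindent
1)\ {\it If $i(a_{j}) \leq p$, then $w_{j} \in W$.} If $h(a_{j}) \geq h(a'_{m})$, then $j$ is adjacent to $m$, so that $j \in J$. Otherwise, $w_{j}$ involves only elements $v_{n}$ with $h(a'_{n})<h(a'_{m})$, and these have $n<m$.
\medskip

\noindent
2)\ {\it If $b'_{l} \leq p$, then $z_{l} \in W$.} We use a second induction, on the finitely many heights $h(b'_{l})$. We can assume that $l \in A$, so that $l$ is long. By (\ref{eq long}), each $v_{n}$ occurring in $z_{l}$ satisfies $\sigma(a'_{n})<b'_{l} \leq p$. Then (\ref{eq lift}) expresses $v_{n}$ in terms of elements $w_{j}$ with $i(a_{j}) \leq p$ and elements $z_{l'}$ with $b'_{l'}<b'_{l}$. The former are in $W$ by the first claim, and the latter are in $W$ by the second induction. Thus $z_{l} \in W$.
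\end{proof}

\begin{proof}[Proof of Theorem \ref{th modules}]
Adjacency defines a finite bipartite graph. By Hall's marriage theorem and Lemmas \ref{lem Hall M} and \ref{lem Hall N}, this graph has a matching which covers the long bars of $M$, and a matching which covers the long bars of $N$.

The Mendelsohn-Dulmage theorem \cite{MD} says that if one matching of a finite bipartite graph covers a set of vertices on one side, and another covers a set of vertices on the other side, then some matching covers both sets. We therefore have a matching of births which satisfies statements 1) and 2). Lemma \ref{lem deaths} gives the matching of deaths.
\end{proof}

\section{Data sets and defects}

\begin{lemma}\label{lem interleave}
Suppose that $X \subset Y$ are data sets, and that $\epsilon$ is the defect (\ref{eq defect}) or any larger order preserving function. Then $i$ and $\theta$ define an $\epsilon$-interleaving of the modules $(s,C) \mapsto H_{q}(C)$ on $\Gamma_{k}(X)$ and $\Gamma_{k}(Y)$.
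\end{lemma}

\begin{proof}
The defect is a maximum over a cluster, so it is order preserving. We have $\rho_{Y} \leq \rho_{X}$ on $X$, so that $L_{s,k}(X) \subset L_{s,k}(Y)$. These inclusions define $i$ and $f$.

The rest is the argument for degree Rips stability of \cite{persist}, applied to one cluster at a time. Take $p=(s,C)$ in $\Gamma_{k}(Y)$, and set $t=s+\epsilon(p)$. If $y$ and $y'$ belong to a simplex $\tau$ of $C$, then
\begin{equation*}
  \rho_{X}(\theta(y)) \leq t, \qquad d(\theta(y),\theta(y')) \leq t, \qquad d(y,\theta(y')) \leq t.
\end{equation*}
Thus $\theta$ maps $C$ simplicially into a cluster $C'$ of $L_{t,k}(X)$. This defines $\theta(p)=(t,C')$ and $g: H_{q}(C) \to H_{q}(C')$. Both are natural in $p$, because the map on vertices does not depend on $p$.

The inequalities also show that $\tau \cup \theta(\tau)$ is a simplex of $L_{t,k}(Y)$. Hence $p \leq i\theta(p)$, and $i\theta$ is contiguous to the inclusion of $C$ in the cluster of $L_{t,k}(Y)$ which contains it. Finally, $\theta$ fixes $X$, so that $\theta i$ is an inclusion on each cluster for $X$.
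\end{proof}

Theorem \ref{th main} follows from Theorem \ref{th modules} and Lemma \ref{lem interleave}. Corollary \ref{cor uniform} is then a consequence of the next result, in which $X$ need not be contained in $Y$.

\begin{lemma}\label{lem Hausdorff}
Suppose that $d_{H}(X^{k+1}_{dis},Y^{k+1}_{dis}) \leq r$, and that $\theta(y)$ is a point of $X$ nearest to $y \in Y$. Then $d(y,\theta(y)) \leq r$ and $\rho_{X}(\theta(y)) \leq \rho_{Y}(y)+2r$.
\end{lemma}

\begin{proof}
Choose distinct points $y=y_{0},y_{1},\dots,y_{k}$ of $Y$ within $\rho_{Y}(y)$ of $y$. There are distinct points $x_{0},\dots,x_{k}$ of $X$ with $d(x_{j},y_{j}) \leq r$. Then $d(y,\theta(y)) \leq d(y,x_{0}) \leq r$, and all $x_{j}$ are within $\rho_{Y}(y)+2r$ of $\theta(y)$.
\end{proof}

\noindent
{\bf Remarks}:\ 1)\ The maps of (\ref{eq old}) come from the interleaving with constant $\epsilon=2r$, by passing to the largest branch point below each value. If $b$ and $b'$ are matched merges, then statement 3) of Theorem \ref{th main} gives
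\begin{equation*}
  b' \leq i_{\ast}(b) \leq i(b), \qquad b \leq \theta_{\ast}(b') \leq \theta(b').
\end{equation*}
Thus $i_{\ast}$ and $\theta_{\ast}$ change the heights of these points by at most $2r$, and the homotopies of \cite{branch} acquire lower bounds:
\begin{equation*}
  b \leq \theta_{\ast}i_{\ast}(b) \leq \sigma_{\ast}(b), \qquad
  b' \leq i_{\ast}\theta_{\ast}(b') \leq \sigma_{\ast}(b').
\end{equation*}
The same relations hold for the maps of \cite{layers}, since branch points are layer points.
\medskip

\noindent
2)\ If $b \leq c$ are matched merges, then $\mu(b) \leq i(b) \leq i(c) \leq \sigma(\mu(c))$. If $b$, $c$ and their least upper bound $b \cup c$ are any matched merges, then $b \cup c \leq \theta(\mu(b) \cup \mu(c))$. It follows that
\begin{equation*}
  \mu(b) \cup \mu(c) \leq \sigma(\mu(b \cup c)), \qquad \mu(b \cup c) \leq \sigma(\mu(b) \cup \mu(c)).
\end{equation*}

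\noindent
3)\ Adjoin to $Y$ any finite set of points at distance at least $E$ from $Y$. The Hausdorff distance becomes at least $E$, and so the control in (\ref{eq old}) is no better than $2E$. The old clusters of height less than $E$ keep their defects, and Theorem \ref{th main} gives the same estimates for them as before.

\begin{corollary}\label{cor nonnested}
Suppose that $X$ and $Y$ are any data sets in $Z$ such that $d_{H}(X^{k+1}_{dis},Y^{k+1}_{dis}) \leq r$, and let $\phi: X \to Y$ be a nearest point map. In each degree, there is a matching of births with births and of deaths with deaths which covers all branch points of persistence greater than $4r$. If $(s,C)$ is matched with $(t,C')$, then $\vert s-t \vert \leq 2r$, and $\phi(C)$ and $C'$ lie in one cluster of $L_{t+4r,k}(Y)$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem Hausdorff}, the nearest point maps $\phi$ and $\theta$ define simplicial maps which raise the distance parameter by $2r$. Their composites move vertices by at most $2r$, and are therefore contiguous to the inclusions $L_{s,k} \subset L_{s+4r,k}$. Add $2r$ to all heights in $\Gamma_{k}(X)$. Then $\phi$ and $\theta$ form an interleaving with constant $\epsilon=4r$, and Theorem \ref{th modules} applies.
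\end{proof}

One can also let the density vary. For $p=(s,C)$ in $\Gamma_{j}(X)$, set $M(p)=H_{q}(C)$ and $M^{+}(p)=H_{q}(C \cap L_{s,j+1}(X))$. Let $\xi_{2}(p)$, $\xi_{1}(p)$ and $\xi_{0}(p)$ be the dimensions of the homology groups of the Koszul complex
\begin{equation*}
  M^{+}(p^{-}) \to M(p^{-}) \oplus M^{+}(p) \to M(p),
\end{equation*}
from left to right. Say that $p$ is a {\it two-parameter branch point of type $n$} with multiplicity $\xi_{n}(p)$. The sums of these numbers over all $p$ of height $s$ are the bigraded Betti numbers of $H_{q}(L_{\ast,\ast}(X))$ at $(s,j)$.

Let $K$ and $Q$ be the kernel and cokernel of $M^{+} \to M$. The Koszul complex is the total complex of a square, and taking homology in the density direction first gives
\begin{gather*}
  \xi_{0}(p)=\dim B_{p}(Q), \qquad \xi_{2}(p)=\dim D_{p}(K), \\
  \xi_{1}(p)=\dim D_{p}(Q)+\dim B_{p}(K).
\end{gather*}
Each two-parameter branch point is thus an end of a bar of $K$ or $Q$, and inherits its persistence.

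\begin{corollary}\label{cor density}
Under the assumptions of Corollary \ref{cor uniform}, for each $j<k$ there is a type preserving matching of the two-parameter branch points in $\Gamma_{j}(X)$ and $\Gamma_{j}(Y)$ which covers all those of persistence greater than $2r$. If $(s,C)$ is matched with $(t,C')$, then $t \leq s \leq t+2r$, and $C$ and $C'$ lie in one cluster of $L_{t+2r,j}(Y)$.
\end{corollary}

\begin{proof}
Shorter tuples of distinct points extend to $(k+1)$-tuples, so that Lemma \ref{lem Hausdorff} holds at the densities $j$ and $j+1$, with the same map $\theta$. The proof of Lemma \ref{lem interleave} gives $2r$-interleavings for $M$ and $M^{+}$ which commute with the maps $M^{+} \to M$. Apply Theorem \ref{th modules} to the induced interleavings of kernels and cokernels.
\end{proof}

\section{Examples}\label{sec examples}

In these examples $Z=\mathbb{R}$, the degree is $0$, and $d_{H}(X^{k+1}_{dis},Y^{k+1}_{dis}) \leq r$. The number $E$ is large, and $\eta>0$ is small.
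\medskip

\noindent
1)\ {\it The estimates for heights and persistences are optimal.} For any $k$, set $A=\{0,\eta,\dots,k\eta\}$ and $u=r-k\eta$, and let
\begin{equation*}
  X = (-A) \cup (E+A), \qquad Y = X \cup \{u,E-u\}.
\end{equation*}
Each point of $Y$ is within $r$ of $k+1$ points of $X$, which gives the bound on Hausdorff distance. The last merge has height $E$ for $X$ and $E-2u$ for $Y$, while all other branch points have height at most $r$. These two merges must be matched, and $2u \to 2r$ as $\eta \to 0$. If $k=0$, their persistences differ by exactly $2r$.

For leaves, take $k=1$, $X=\{-1,1\}$, $Y=X \cup \{-\eta,\eta\}$ and $r=1+\eta$. Each hierarchy has one leaf, and the heights are $2$ and $2\eta$.
\medskip

\noindent
2)\ {\it The threshold is optimal.} Take $k=1$, $r=1$, $X=\{0,1,4,5\}$ and $Y=\{0,1,\dots,5\}$. Then $\Gamma_{1}(X)$ has two leaves of height $1$ and a merge of height $3$, while $\Gamma_{1}(Y)$ has one leaf and no merge. A merge of persistence $2r$ is necessarily unmatched, as is one of the leaves.
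\medskip

\noindent
3)\ {\it Order cannot be preserved exactly.} Take $k=0$ and $r=3$. Let $X$ consist of points $x_{1}<x_{2}<x_{3}<x_{4}$ with successive gaps $E$, $E+1$, $E+2$, and let $Y=X \cup \{x_{4}-3\}$. The three merges for $X$ form a chain. The three high merges for $Y$ have heights $E-1$, $E$ and $E+1$, and the first two are incomparable. No bijection from the first triple to the second preserves order. In diagram (\ref{eq old}), the map $i_{\ast}$ identifies two of the merges for $X$, and $\theta_{\ast}$ identifies all three high merges for $Y$.
\medskip

\noindent
4)\ {\it The induced matching of barcodes does not respect position.} In the last example, replace the middle gap by $2E$. The induced matching of \cite{BauLes} sorts the bars born at $0$ by length, and so it sends the deaths $E$ and $E+2$ to $E-1$ and $E$, respectively. It thereby exchanges the left and right clusters, which do not meet below height $2E$. The matching of Theorem \ref{th main} sends $E$ to $E$ on the left, where the defect is $0$, and sends $E+2$ to $E-1$ on the right.
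\medskip

\noindent
5)\ {\it Births and deaths must be matched separately.} Take $k=1$, $r=2$, $X=\{0,2,E,E+3\}$ and $Y=X \cup \{E+1\}$. The left and right leaves have heights $2$ and $3$ for $X$, and heights $2$ and $1$ for $Y$. The unique finite bar is born on the right for $X$ and on the left for $Y$. The two deaths must be matched, but the births of their bars are far apart in the hierarchy. The two left leaves must also be matched, and only one of them has finite persistence. There is therefore no estimate for the persistences of matched births.

\end{document}
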